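\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\CR}{\mathbf{CR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\safe}{\mathsf{safe}}
\newcommand{\bet}{\mathsf{bet}}

\begin{document}

\title{A Short Proof that One Input Distribution Can Be Competitively Suboptimal for Arbitrarily Varying Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The competitive ratio of a rateless code over an arbitrarily varying channel (AVC) compares its expected decoding time with that of a code that knows the state sequence. Langberg and Sabag showed that, on some AVCs, codes with a single input distribution cannot attain the optimal ratio. We give a short, self-contained proof of their theorem through a new three-state example. On this channel, single-distribution codes have optimal ratio $1/12$, while an erasure-coded prefix followed by the uncoded message attains $1/11$ with two distributions and zero error. The proof needs only a union bound and the inequalities of Kraft and Chebyshev.
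\end{abstract}

\section{Introduction}
In an arbitrarily varying channel (AVC), a model due to Blackwell, Breiman, and Thomasian \cite{BBT}, each transmitted symbol passes through one of several memoryless channels, selected by a state that follows no statistical law. A rateless code lets the receiver decide when to stop listening, so that favorable states can lead to early decoding. Such codes were studied for AVCs with state information at the decoder in \cite{DKF,SG}.

Langberg and Sabag proposed to judge a rateless code by its \emph{competitive ratio}: the worst-case ratio between the decoding time attainable with advance knowledge of the states and the decoding time of the code. For compound channels, they characterized the optimal ratio and found that the encoder may have to change its input distribution over time \cite{LScompound}. In \cite{LS}, they showed that this also happens for AVCs, even though the past states of an AVC say nothing about the future ones.

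The proof in \cite{LS}, the only earlier one we know of, has three parts. The first is a general rateless coding theorem, proved by typicality decoding and doubly exponential concentration over random codebooks. The second is a three-case analysis of the worst state sequences for a particular channel, followed by an optimization over two parameters. The third is a converse, which refers to the capacity bounds of \cite{LScompound} to pass from expected decoding times to accumulated mutual information.

In this work, we prove the same theorem using a channel on which one only has to count the bits that arrive intact. Our code opens with a bet on the states being good, and then sends the message uncoded. If the bet succeeds, the decoder stops early. If it fails, many states were bad, and a code that knows the states is delayed too. A single-distribution code that bets at the start must keep betting at the same frequency, and a long run of bad states cancels its gain.

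Several ideas come from earlier work. From \cite{LS} we take the plan of favoring the good states first and then switching to a distribution that treats all states equally, as well as the use of a good prefix and a bad tail in the converse. Like the channel of \cite{LS}, ours builds on the ``bilingual speaker'' of Shulman and Feder \cite{SF,Shulman}. Our two lemmas are instances of classical arguments, those of Gilbert and Varshamov \cite{Gilbert,Varshamov} and of the strong converse \cite{Wolfowitz,VH}, and we prove both. Our contribution is the example and its analysis.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:question} the question. The theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}.

\section{Model and problem definition}\label{sec:model}
We use the definitions of \cite{LS}. An AVC is a family $\{W_s(y|x)\}_{s\in\cS}$ with finite input, output, and state alphabets $\cX,\cY,\cS$. A state sequence $\bs\in\cS^\infty$ is fixed independently of the message, and time slot $t$ uses the channel $W_{s_t}$. The message $M=(M_1,\dots,M_k)$ is uniform on $\{0,1\}^k$. There is no feedback.

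\vspace{1mm}\noindent
{\bf $\bullet$ Rateless codes over AVCs:}
A code has a deterministic encoder $\{0,1\}^k\to\cX^\infty$ and a deterministic decoder. The decoder reads the outputs in order, stops at a time $\tau$ determined by what it has read, and declares a message. A decoder that never stops is counted as erring. The code has error at most $\epsilon$ if, under every $\bs$, it errs with probability at most $\epsilon$. We write $\tau_k(\bs)=\E[\tau\mid\bs]$. Both the probability and the expectation are over the message and the channel noise.

\vspace{1mm}\noindent
{\bf $\bullet$ Competitive analysis:}
A \emph{clairvoyant} code is one whose encoder and decoder are chosen with knowledge of $\bs$. Let $\tau^*_{k,\epsilon}(\bs)$ be the infimum of $\tau_k(\bs)$ over clairvoyant codes with error at most $\epsilon$. Define
\begin{align}
\CR(k,\epsilon)&=\sup_{\mathcal C}\ \inf_{\bs\in\cS^\infty}\frac{\tau^*_{k,\epsilon}(\bs)}{\tau_k(\bs)},\label{eq:crk}\\
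\CR&=\sup_{\epsilon_k\to0}\ \limsup_{k\to\infty}\CR(k,\epsilon_k),\label{eq:cr}
\end{align}
where $\mathcal C$ ranges over ordinary codes with error at most $\epsilon$.

\section{Main question}\label{sec:question}
The question of \cite{LS} is whether $\CR$ can always be approached by codes whose input statistics are constant in time. Given a code, let $q_t$ be the distribution of its $t$-th input symbol when the message is uniform, and let $\mathrm{TV}$ denote total variation distance.

\begin{definition}[\cite{LS}]
Let $\cP_\ell$ be the set of sequences $(p_1,p_2,\dots)$ of distributions on $\cX$ that change value at most $\ell-1$ times. A code is \emph{$\delta$-close to $\cP_\ell$} if some such sequence satisfies
\begin{equation}\label{eq:close}
\sum_{t=1}^{T}\mathrm{TV}(p_t,q_t)\le\delta T\qquad\text{for all }T\ge1.
\end{equation}
The ratio $\CR_\ell$ is obtained from \eqref{eq:crk}--\eqref{eq:cr} by restricting $\mathcal C$ to these codes and then letting $\delta\to0$.
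\end{definition}

Clearly $\CR_1\le\CR_2\le\CR$. Note that \eqref{eq:close} constrains only the marginals. Individual codewords may have very different compositions, and the stopping time may depend on which one is sent. Our converse allows for this.

\section{Main Result}\label{sec:main}
We give a new proof of the following result, which is Theorem~1 of \cite{LS}.

\begin{theorem}\label{th:main}
There is an AVC with finite alphabets for which $\CR_1<\CR$.
\end{theorem}

For the channel of Section~\ref{sec:proof}, we show that
\begin{equation}\label{eq:chain}
1/12\stackrel{(a)}{=}\CR_1<1/11\stackrel{(b)}{\le}\CR_2\le\CR.
\end{equation}
As in \cite{LS}, two distributions already beat one, every channel in the family has positive capacity, and the output reveals the state. The example in \cite{LS} is smaller, with two states and four inputs. The numerical bounds given there concern that particular example, and we neither use nor reprove them.

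The only coding needed for step $(b)$ is the following erasure code. It comes from a single union bound, given in Appendix~\ref{app:gv}.

\begin{lemma}\label{lem:gv}
For every $n\ge3$ there are surjective linear maps $f_1,\dots,f_n:\F_2^{2n}\to\F_2^6$ such that, for every $I\subseteq\{1,\dots,n\}$ with $|I|\ge n/2$, the values $(f_t(w))_{t\in I}$ determine $w$.
\end{lemma}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}
The channel has a bad state $0$ and two good states $1,2$. An input is a pair $(a,u)$, consisting of a \emph{mode} $a\in\{\safe,\bet,1,2\}$ and a \emph{payload} $u\in\{0,1\}^{12}$. In state $s$, the channel keeps the first $r(a,s)$ bits of $u$, replaces the others by independent fair coin flips, and outputs the resulting string together with $s$. The values $r(a,s)$ are
\[
\begin{array}{c|ccc}
 & s=0 & s=1 & s=2\\ \hline
a=\safe & 1 & 1 & 1\\
a=\bet  & 0 & 6 & 6\\
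a=1     & 0 & 12 & 0\\
a=2     & 0 & 0 & 12
\end{array}
\]
We call the kept bits \emph{clean}. Payloads shorter than $12$ bits are padded with trailing zeros.

We first show that reliable decoding takes about $k$ clean bits.

\begin{lemma}\label{lem:clean}
Fix $\bs$ and a code for this channel, possibly clairvoyant, that errs with probability at most $\epsilon$ under $\bs$. Let $N$ be the number of clean bits in slots $1,\dots,\tau$. Then
\[
\Pr\big(N\le k-\sqrt k\big)\le\epsilon+2^{-\sqrt k}.
\]
\end{lemma}

\begin{IEEEproof}
As $\bs$ is fixed, we may regard the decoder as reading a binary string, $12$ bits per slot. The strings $v$ at which it stops form a prefix-free set, so $\sum_v2^{-|v|}\le1$ by Kraft's inequality. Let $m(v)$ be the message declared at $v$, and let $N(v)$ be the number of clean bits in the first $|v|/12$ slots when $m(v)$ is sent. The other $|v|-N(v)$ bits are coin flips, so
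\[
\Pr\big(M=m(v)\text{ and }v\text{ is read}\big)\le2^{-k}\,2^{N(v)-|v|}.
\]
Summing over all $v$ with $N(v)\le k-\sqrt k$ shows that correct decoding with $N\le k-\sqrt k$ has probability at most $2^{-\sqrt k}$. Errors add at most $\epsilon$.
\end{IEEEproof}

From now on, fix any sequence $\epsilon_k\to0$, consider codes with error at most $\epsilon_k$, and write $\tau^*=\tau^*_{k,\epsilon_k}$. Set
\[
n=\lceil k/12\rceil .
\]
All $o(\cdot)$ terms refer to $k\to\infty$ and are uniform over codes and state sequences. A slot carries at most $12$ clean bits, so Lemma~\ref{lem:clean} gives
\begin{equation}\label{eq:opt}
\tau^*(\bs)\ge(1-o(1))\,n\qquad\text{for every }\bs.
\end{equation}

\subsection{Proof of $\CR_1=1/12$}\label{sec:one}
Sending $M_1,\dots,M_k$ cyclically, one bit per slot in mode $\safe$, uses a single input distribution and allows error-free decoding at time $k\le12n$. By \eqref{eq:opt}, $\CR_1\ge1/12$.

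For the upper bound, let $0<\delta<1$ and take a code satisfying \eqref{eq:close} for a constant sequence $(p,p,\dots)$. Let $A$ count the slots among $1,\dots,n$ whose mode is not $\safe$, and let $B$ count such slots among $n+1,\dots,6n$. Both are functions of $M$. If $\pi$ is the probability under $p$ that the mode is not $\safe$, then \eqref{eq:close} gives $\E A\le\pi n+\delta n$ and $\E B\ge5\pi n-6\delta n$. Hence
\begin{equation}\label{eq:balance}
\E[B-5A]\ge-11\delta n.
\end{equation}

We average over state sequences, as in Yao's principle \cite{Yao}. Draw $s_1,\dots,s_n$ uniformly from $\{1,2\}$, independently of each other and of $M$, and set $s_t=0$ for $t>n$. Every such sequence has $\tau^*(\bs)\le n$, since a clairvoyant encoder can use mode $s_t$ in each slot $t\le n$.

Let $G$ be the number of clean bits that our code delivers in the first $n$ slots. Given $M$, this is a sum of $n$ independent terms in $[0,12]$. A term has mean $1$ in mode $\safe$ and mean $6$ in each of the other three modes. So $G$ has conditional mean $n+5A$ and conditional variance $O(n)$. By Chebyshev's inequality and Lemma~\ref{lem:clean}, with probability $1-o(1)$ we have both
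\[
G\le n+5A+n^{2/3}\quad\text{and}\quad N>k-\sqrt k .
\]
On this event, the number of clean bits that the decoder reads after slot $n$ is at least
\begin{equation}\label{eq:need}
k-n-5A-\gamma,\qquad\text{where }\gamma=\sqrt k+n^{2/3}.
\end{equation}
Since $A\le n$, this is at least $6n-o(n)$, which exceeds $5n$ for large $k$. After slot $n$, mode $\safe$ carries one clean bit and the other modes carry none. Thus $\tau>6n$, and the decoder waits through all $B$ of the useless slots counted above. It therefore reads at most $\tau-n-B$ clean bits after slot $n$. Comparing with \eqref{eq:need},
\begin{equation}\label{eq:key}
\tau\ge k+B-5A-\gamma .
\end{equation}

The right side of \eqref{eq:key} never exceeds $17n$, so the exceptional event costs only $o(n)$ when we take expectations. By \eqref{eq:balance},
\[
\E[\tau]\ge(12-11\delta-o(1))\,n .
\]
Some fixed $\bs$ in the support has $\tau_k(\bs)$ at least this large, while $\tau^*(\bs)\le n$. Letting $k\to\infty$ and then $\delta\to0$ gives $\CR_1\le1/12$.

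\subsection{Proof of $\CR_2\ge1/11$}\label{sec:two}
Let $w$ be the last $2n$ bits of $M$, and take the maps of Lemma~\ref{lem:gv}. In each slot $t\le n$, the encoder sends $f_t(w)$ in mode $\bet$. It then sends $M_1,\dots,M_k$ cyclically, one bit per slot in mode $\safe$. Each $f_t(w)$ is uniform because $f_t$ is surjective, and each $M_i$ is uniform. The sequence of input marginals thus lies in $\cP_2$.

The decoder sees the states in its outputs. It decodes without error as follows.

{\bf Case 1: at least half of $s_1,\dots,s_n$ are good.}
The decoder recovers $w$ from the first $n$ slots and waits for the other $k-2n$ message bits. It stops at time $k-n\le11n$. By \eqref{eq:opt},
\[
\frac{\tau^*(\bs)}{\tau_k(\bs)}\ge\frac1{11}-o(1).
\]

{\bf Case 2: more than half of $s_1,\dots,s_n$ are bad.}
The decoder waits for all $k$ uncoded bits and stops at time $k+n\le13n$. A bad slot carries at most one clean bit. Hence, for any code, the slots up to time $4n/3$ carry at most
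\[
12\cdot\frac{4n}{3}-11\cdot\frac n2=10.5\,n
\]
clean bits, which is less than $k-\sqrt k$ for large $k$. Lemma~\ref{lem:clean} gives $\tau^*(\bs)\ge(1-o(1))\,4n/3$, so
\[
\frac{\tau^*(\bs)}{\tau_k(\bs)}\ge\frac4{39}-o(1).
\]

As $4/39>1/11$, we obtain $\CR_2\ge1/11$. This proves \eqref{eq:chain} and Theorem~\ref{th:main}. \hfill$\blacksquare$

\section{Conclusions}
The separation $\CR_1<\CR$ of Langberg and Sabag can be proved by counting clean bits on a suitable channel. The reason for it is visible in \eqref{eq:key}: early risks save $5A$ slots, later ones waste $B$ slots, and constant marginals make the two equal on average. An encoder that changes its distribution once keeps the saving and avoids the waste. Appendix~\ref{app:more}, which is not needed for the theorem, applies the same argument to regret and to a variant with a wider gap. We do not address the question, raised in \cite{LS}, of whether finitely many distributions always attain $\CR$.

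\appendices

\section{The erasure code (Proof of Lemma~\ref{lem:gv})}\label{app:gv}
Choose $f_1,\dots,f_n$ independently and uniformly among the surjective linear maps $\F_2^{2n}\to\F_2^6$. Each kernel has $2^{2n-6}$ elements, so by symmetry every $w\ne0$ satisfies
\[
\Pr\big(f_t(w)=0\big)=\frac{2^{2n-6}-1}{2^{2n}-1}\le2^{-6}.
\]
For a fixed $w\neq0$ and a fixed $I$ with $|I|\ge n/2$, the probability that $f_t(w)=0$ for all $t\in I$ is thus at most $2^{-3n}$. There are fewer than $2^{2n}\cdot2^n$ pairs $(w,I)$, so some choice of the maps avoids all these events. For that choice, every linear map $w\mapsto(f_t(w))_{t\in I}$ with $|I|\ge n/2$ has trivial kernel and is injective. \hfill$\blacksquare$

\section{Regret and a wider gap}\label{app:more}
\noindent
{\bf $\bullet$ Regret:}
The second measure considered in \cite{LS} is the regret of a code, $\sup_{\bs}\big(k/\tau^*(\bs)-k/\tau_k(\bs)\big)$. On our channel, the sequence found in Section~\ref{sec:one} shows that any code with vanishing error that is $\delta$-close to $\cP_1$ has regret at least $12-12/(12-11\delta)-o(1)$. This tends to $11$ as $k\to\infty$ and $\delta\to0$. For the code of Section~\ref{sec:two}, the difference of rates is at most $12-12/11+o(1)$ in Case~1 and at most $9+o(1)$ in Case~2. Both limits are below $11$, so a single distribution is suboptimal for regret as well.

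\vspace{1mm}\noindent
{\bf $\bullet$ A wider gap:}
The constants above were chosen to keep the arithmetic short. Replace $6$ and $12$ in the definition of the channel by $100$ and $200$, and set $n=\lceil k/200\rceil$. Lemma~\ref{lem:clean} is unchanged. The argument of Section~\ref{sec:one}, with $B$ counted in slots $n+1,\dots,100n$ and with $99A$ in place of $5A$, gives $\CR_1=1/200$.

Since $2^{59n}\cdot2^n\cdot2^{-60n}=1$, the union bound of Appendix~\ref{app:gv} now encodes $59n$ bits so that any $3n/5$ good slots recover them. If the first $n$ slots include that many good ones, the decoder stops by time $142n$. Otherwise it stops by time $201n$. In that case, the slots up to time $201n/144$ carry at most
\[
\Big(200\cdot\frac{201}{144}-199\cdot\frac25\Big)n<199.6\,n
\]
clean bits for any code, so $\tau^*(\bs)\ge(1-o(1))\,201n/144$. Hence $\CR_2\ge1/144$ and $\CR_2/\CR_1\ge25/18$ on this channel. This is slightly more than the factor $11/8$ given in \cite{LS} for the example there.

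\end{document}
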